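# Four Is the Critical Item Dimension for Geometric Collaborative Filtering with Finitely Many Latent States

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric collaborative filtering represents a user as a cloud of clicked items in a metadata space and trains a latent model to reconstruct that cloud in 1-Wasserstein distance. We determine how the metadata dimension affects this task for models with $K\ge2$ latent states and a learned prior. For metadata in $[0,1]^d$ with $d\ge3$, and $n\ge K$ users with at most $m$ clicks each, the minimax excess reconstruction risk over all user distributions is
$$\sqrt{K/n}\;\min\{m,(n/K)^{2/3}\}^{(1/4-1/d)_+},$$
up to an arbitrarily small power of $n$, once $m$ exceeds a constant. The rate is thus parametric up to dimension four. Above four, long histories give the exponent $(d+2)/(3d)$. For Lipschitz decoders on a latent cube of dimension $k\ge2$, the same method gives $n^{-1/k}$ for bounded histories, which is optimal, and $n^{-1/(k+1)}$ for arbitrary ones, up to logarithms. The estimators are not computationally efficient.

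## 1 Introduction

Many recommender systems compress a user's click history into a latent code and decode it into a distribution over items [2]. A standing concern is that such a model may fit the observed histories without learning anything about new users [3]. Item metadata offer a remedy, since a transport loss can credit the model for proposing an item that resembles a clicked one [4].

Husain and Monteil [1] made this idea the basis of their algorithm GeoCF. They compare users by the Wasserstein distance between their clicked items, and their analysis contains a term $n^{-1/d^*}$, where $d^*$ is the intrinsic dimension of the user distribution under that distance. This suggests that the metadata decide how well the model generalizes. However, users who make $m$ independent uniform clicks in $[0,1]^d$ already have $d^*=md$, so the term says little for realistic histories. This leaves a basic question: *how many users does a geometric latent model need, and how much does the answer depend on the metadata?*

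We answer it for the reconstruction risk of models with finitely many latent states. The dependence on the metadata is real but bounded. It begins above dimension four, and it never takes the exponent below $1/3$.

Our contributions are the following.

- **An upper bound** in terms of the numbers of users, clicks and latent states, for every item metric of covering dimension at most $d$. It is polynomially better than uniform convergence allows.
- **A matching lower bound** for Euclidean metadata with $d\ge3$ and at least two latent states. The hard users are point clouds whose transport problems test and decode an error-correcting code.
- **Bounds for Lipschitz decoders** on a continuous latent space of dimension $k\ge2$, with exponents that do not depend on the metadata.

## 2 Preliminaries on Collaborative Filtering

We first fix the model, and then recall the transport facts and earlier results that bear on it.

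**Collaborative filtering.** Items are embedded in a compact metric space $(\mathcal X,\rho)$, and different items may share an embedding. We write $\Delta(\cdot)$ for the set of probability measures on a space. A user is the uniform measure on the embeddings of the items they clicked, and $\Omega_m\subset\Delta(\mathcal X)$ is the set of users with at most $m$ clicks. We observe $n\ge2$ independent users from an arbitrary $P\in\Delta(\Omega_m)$, with empirical distribution $\hat P$.

Let $W$ be the 1-Wasserstein distance on $\Delta(\mathcal X)$. A decoder is a map $D:\mathcal Z\to\Delta(\mathcal X)$. We consider two classes:

- $\mathcal D_K$ contains all decoders on $\mathcal Z=\{1,\dots,K\}$.
- $\mathcal D^k_{\rm Lip}$ contains the decoders on $\mathcal Z=[0,1]^k$ with $W(D(z),D(z'))\le\|z-z'\|_\infty$.

The loss, risk and empirical risk of $D$ are
$$\ell_D(X)=\min_zW(X,D(z)),\qquad R(D)=P\ell_D,\qquad \hat R(D)=\hat P\ell_D .$$
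This is the Wasserstein autoencoder objective [5] used by GeoCF, with exact transport and with both the encoder and the prior optimized. The prior penalty then vanishes.

**Optimal transport.** We have $W(\mu,\nu)=\|\mu-\nu\|$, where $\|\cdot\|$ is the norm dual to the 1-Lipschitz functions. We use the same notation for measures of any equal mass. Throughout, we assume that for some $d\ge2$ and $C_0$:

> **(A)** $\mathcal X$ has diameter at most $C_0$ and is covered by $C_0\epsilon^{-d}$ balls of radius $\epsilon$, for all $\epsilon\le1$.

The symbol $\lesssim$ hides a constant depending on $d,C_0,k$ and a fixed power of $\log n$.

**Earlier work.** Learning in $\mathcal D_K$ is $K$-medians clustering in Wasserstein space. In Euclidean and Hilbert spaces, clustering has excess risk of order $n^{-1/2}$ in every dimension [7, 8], and recent work settles the dependence on $K$ for $K$-means [9]. In Wasserstein space, clustering is known to be consistent [10]. Comparing $P$ with $\hat P$, as in [1, 6], gives rates governed by $d^*$, and covering the decoders gives roughly $(K/n)^{1/d}$.

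Faster rates are known for a single barycenter, under regularity assumptions [11, 12] or through stochastic approximation [13]. The bounds of [14] concern sampling points within fixed measures. We know of no earlier determination of the minimax exponent in a given dimension $d\ge3$ for $K\ge2$.

## 3 Generalization for Collaborative Filtering

The error defined in [1] is the total variation distance between $P$ and its image under the recommender. A recommender that copies its input makes this zero. We therefore measure the training objective itself on new users.

**Definition 3.1** (Minimax excess risk). For a class $\mathcal D$, let
$$\mathcal E_{n,m}(\mathcal D)=\inf_{\hat D}\ \sup_{P\in\Delta(\Omega_m)}\mathbb E\Big[R(\hat D)-\inf_{D\in\mathcal D}R(D)\Big],$$
where $\hat D$ ranges over estimators with values in $\mathcal D$.

The usual way to bound this quantity is through the gap between $R$ and $\hat R$. That gap can be large.

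**Proposition 3.2.** *Let $\mathcal X=[0,1]^d$ with the Euclidean metric, $d\ge3$ and $\delta>0$. There are $c,m_0>0$ such that for all $m,n\ge m_0$, some $P\in\Delta(\Omega_m)$ satisfies*
$$\mathbb E\sup_D|R(D)-\hat R(D)|\ge c\,n^{-1/2}\min\{m,n\}^{1/2-1/d-\delta},$$
*even if the supremum is restricted to constant decoders.*

Our main result shows that learning is much easier than this suggests.

**Theorem 3.3.** *Let $2\le K\le n$, and put*
$$m_*=\min\{m,(n/K)^{2/3}\},\qquad \mathsf r=\sqrt{K/n}\;m_*^{(1/4-1/d)_+}.$$

1. *Under (A), $\mathcal E_{n,m}(\mathcal D_K)\lesssim\mathsf r$.*
2. *Let $\mathcal X=[0,1]^d$ with the Euclidean metric and $d\ge3$. For every $\delta>0$ there are $c,m_0>0$, depending only on $d$ and $\delta$, such that $\mathcal E_{n,m}(\mathcal D_K)\ge c\,(Km_*)^{-\delta}\,\mathsf r$ for all $m\ge m_0$.*

*Proof (sketch; full proof in the Appendix).* For a fixed encoder the loss is convex in the decoder. Every decoder therefore has a short description whose loss is rarely larger. For a minimizer it is also rarely smaller, which reduces the variance in a chaining argument.

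For the lower bound, take $K=2$ and ignore small powers. We make each output hold $N\le m$ bits at spatial scale $h=N^{-1/d}$. A user can read one bit, at a cost of $h$ if it is wrong. A learner could hedge with fractional bits, but other users reward it by $hN^{-1/2}$ for making the two outputs integral and opposite. Hedging is then unprofitable if the readers have total probability $N^{-1/2}$. Each bit is seen $nN^{-3/2}$ times, which gives excess risk $hN^{1/4}n^{-1/2}$ whenever $N\le n^{2/3}$. ∎

The theorem describes three regimes.

| Metadata | History length | Rate |
|---|---|---|
| $d=3,4$ | any $m\ge m_0$ | $\sqrt{K/n}$ |
| $d\ge5$ | $m_0\le m\le(n/K)^{2/3}$ | $m^{1/4-1/d}\sqrt{K/n}$ |
| $d\ge5$ | longer | $(K/n)^{(d+2)/(3d)}$ |

The condition $K\ge2$ is necessary. With one state the risk is convex, and stochastic mirror descent gives $n^{-1/2}$ up to logarithms (cf. [13]). The transition at dimension four is caused by having to learn the encoder.

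For continuous latent spaces, the latent dimension takes the place of $d^*$.

**Theorem 3.4.** *Let $k\ge2$ and $m_\circ=\min\{m,n^{k/(k+1)}\}$.*

1. *Under (A), $\mathcal E_{n,m}(\mathcal D^k_{\rm Lip})\lesssim m_\circ^{1/k^2}n^{-1/k}\le n^{-1/(k+1)}$.*
2. *If $\mathcal X=[0,1]^d$ with the Euclidean metric, there are $c,m_0>0$, depending only on $d$ and $k$, such that $\mathcal E_{n,m}(\mathcal D^k_{\rm Lip})\ge c\,n^{-1/k}$ for all $m\ge m_0$.*

These bounds agree up to logarithms for bounded $m\ge m_0$. For long histories a gap remains.

## 4 Compressed GeoCF: attaining the rate

Our estimator minimizes the GeoCF objective over decoders that have short descriptions.

**Describing a decoder.** Put $s_0=K$ for $\mathcal D_K$ and $s_0=1$ for $\mathcal D^k_{\rm Lip}$. A *size* is a number $s\le n$ of the form $2^is_0$. A *description of size $s$* consists of $s$ indices of training users and $Cs\log^2n$ further bits. Define
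$$\begin{aligned}
\mathcal D_K:&\quad a_s=(s/K)^{-1/2-1/d},&& b_s=a_s\min\{m,s/K\}^{1/2};\\
\mathcal D^k_{\rm Lip}:&\quad a_s=s^{-1/k},&& b_s=\min\{1,m/s\}^{1/k}.
\end{aligned}$$

**Lemma 4.1** (One-sided compression). *Assume (A), and let $\mathcal D$ be $\mathcal D_K$ with $K\le n$ or $\mathcal D^k_{\rm Lip}$ with $k\ge2$. There is a fixed rule that builds a member of $\mathcal D$ from the bits and named users of a description, with the following property. For every sample, size $s$ and $D\in\mathcal D$, some description of size $s$ yields a decoder $D_s$ with*
$$\hat P(\ell_{D_s}-\ell_D)_+\lesssim a_s,\qquad \sup_{\Omega_m}|\ell_{D_s}-\ell_D|\lesssim b_s .$$

The proof combines sample compression [15], Maurey's sampling argument and online convex optimization [16].

**Learning the decoder.** Let $S$ be the largest size not exceeding $n/\sqrt{m_*}$ for $\mathcal D_K$, or $n/m_\circ^{1/k}$ for $\mathcal D^k_{\rm Lip}$. The estimator minimizes $\hat R$ over all descriptions of size at most $S$. It attains both upper bounds of Section 3.

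**Exact minimization.** For short histories no compression is needed.

**Proposition 4.2.** *Any minimizer of $\hat R$ over the whole class satisfies the corresponding upper bound of Section 3 with $b_n$ added. In particular, over $\mathcal D_K$ its expected excess risk is $\lesssim\mathsf r$ whenever $m\le(n/K)^{4/(d+4)}$.*

## 5 Conclusion

We have found the minimax exponents of geometric collaborative filtering with $K\ge2$ latent states and Euclidean metadata of dimension $d\ge3$. The metadata dimension affects them only above four, and its effect saturates at histories of length $(n/K)^{2/3}$.

The results concern worst-case reconstruction risk with a learned prior and exact transport. They do not cover ranking metrics, and the lower bounds are not claimed for every item metric. Efficient estimators, and the exact rate for Lipschitz decoders with long histories, remain open.

## A Appendix

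All choices of minimizers and subgradients are made by fixed measurable rules.

### A.1 Proofs of the generalization bounds

**Proof of Lemma 4.1.**

*Layers.* Let $\mathcal G$ be a maximal $1/n$-separated subset of $\mathcal X$. Let $\mathcal A$ consist of $0$ and the *atoms* $(\delta_p-\delta_q)/\rho(p,q)$ for distinct $p,q\in\mathcal G$, so that $\log|\mathcal A|\le C\log n$. An optimal coupling writes any signed measure on $\mathcal G$ of total mass zero and norm at most $\epsilon$ as $\epsilon$ times a convex combination from $\mathcal A$.

We approximate $D$, uniformly in $z$ and within $\epsilon$ in norm, by a map
$$F_w(z)=F(z)+\sum_j\epsilon_j\sum_{\alpha\in\mathcal A}w_{j,\Pi_j(z)}(\alpha)\,\alpha .$$
Here the $\Pi_j$ are nested partitions of $\mathcal Z$ into $K_j\le s$ cells, and each block $w_{j,U}$ is a probability vector.

- For $\mathcal D_K$, let $t=s/K$. Quantize $D(z)$ to a measure $F(z)$ on at most $t$ fixed points of $\mathcal G$, with weights in $n^{-2}\mathbb Z$. One layer suffices, with $K_1=K$, $\epsilon_1=Ct^{-1/d}$ and $\epsilon=1/n$.
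- For $\mathcal D^k_{\rm Lip}$, let $F$ be a fixed point mass in $\mathcal G$. Use the dyadic partitions with $K_j=2^{jk}\le s$, $j\ge0$. Project the values of $D$ at cell centres to $\mathcal G$ and take successive differences. This gives $\epsilon_j=C2^{-j}$ and $\epsilon=Cs^{-1/k}$.

In both cases $F$ takes $Cs\log n$ bits to record, and
$$\epsilon+\sum_j\epsilon_j\sqrt{K_j/s}\lesssim a_s,\qquad \epsilon+\sum_j\epsilon_j\min\{1,\sqrt{mK_j/s}\}\lesssim b_s.\tag{1}$$

*Uniform approximation.* Let $\mathcal F$ be the set of functions $\min_{i\le m}\{\rho(\cdot,p_i)+g_i\}$ with $p_i\in\mathcal X$ and $g_i\in[0,C_0]$. Put $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f|\le\|\mu\|$.

For $X\in\Omega_m$, a 1-Lipschitz maximizer of $(\nu-X)f$ can be replaced by its largest 1-Lipschitz extension from the support of $X$. Up to a constant, this extension lies in $\mathcal F$. Hence
$$|W(X,\nu)-W(X,\nu')|\le\|\nu-\nu'\|_{\mathcal F}.\tag{2}$$

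The class $\mathcal F$ has a uniform $n^{-2}$-net of size $n^{Cm}$, and every atom has total variation at most $2n$. Replace each block of $w$ by the empirical distribution of $\lceil s/K_j\rceil$ draws from it. By Hoeffding's inequality over the net, some outcome changes that block's contribution by $\lesssim\epsilon_j\sqrt{mK_j/s}$ in $\|\cdot\|_{\mathcal F}$. The change is also at most $2\epsilon_j$.

By (1), we obtain a vector $w'$, recorded in $Cs\log^2n$ bits, with $\sup_z\|F_w(z)-F_{w'}(z)\|_{\mathcal F}\le b$ for a fixed $b\lesssim b_s$.

*One-sided approximation.* Let $\mathcal M$ be the set of block probability vectors $v$ such that $F_v$ is uniformly within $\epsilon$ of a member of $\mathcal D$, and $\sup_z\|F_v(z)-F_{w'}(z)\|_{\mathcal F}\le b$. This set is compact and convex, contains $w$, and is determined by the recorded bits.

For a training user $X$, let $z_X$ attain $\ell_D(X)$, and define the convex function
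$$\psi_X(v)=\big(\|X-F_v(z_X)\|-\|X-F_w(z_X)\|\big)_+ .$$
A subgradient at $v$ is determined by $v$, the user $X$, the finest cell containing $z_X$, and one bit saying whether $\psi_X(v)>0$. It occupies one block in each layer $j$, with entries bounded by $\epsilon_j$.

We use the following fact [16, Theorem 2.11]. If $H$ is 1-strongly convex on $\mathcal M$ for a norm with dual $\|\cdot\|_*$, then the iterates $v_i=\arg\min_{v\in\mathcal M}\{H(v)+\sum_{i'<i}\langle g_{i'},v\rangle\}$ satisfy
$$\sum_i\langle g_i,v_i-w\rangle\le\max H-\min H+\sum_i\|g_i\|_*^2 .$$

Take $H(v)=\sum_{j,U}\lambda_j\sum_\alpha v_{j,U}(\alpha)\log v_{j,U}(\alpha)$ with $\lambda_j=\epsilon_j\sqrt{s/K_j}$. It is 1-strongly convex for $(\sum_{j,U}\lambda_j\|v_{j,U}\|_1^2)^{1/2}$. Run $s$ steps with subgradients of $\psi_X$, drawing $X$ from $\hat P$ each time. The regret is $\lesssim\sum_j\epsilon_j\sqrt{sK_j}$.

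Since $\psi_X(w)=0$, convexity and (1) show that the average iterate satisfies $\mathbb E\,\hat P\psi_X(\bar v)\lesssim a_s$. Fix draws that achieve this bound, and record their indices, cells and bits.

Let $D_s\in\mathcal D$ be uniformly within $\epsilon$ of $F_{\bar v}$. Then $\ell_{D_s}(X)-\ell_D(X)\le\psi_X(\bar v)+2\epsilon$ on the sample. By (2), $|\ell_{D_s}-\ell_D|\le2b+2\epsilon$ on $\Omega_m$. Invalid descriptions are assigned a default decoder. ∎

**Proof of the upper bounds in Theorems 3.3 and 3.4.**

*Deviations.* Fix two descriptions of size at most $s$, and let $g$ be the difference of their losses. Conditionally on the at most $2s$ named users, $g$ is fixed and the other users are independent. Both $g$ and $|g|$ have variance at most $\|g\|_\infty P|g|$.

Apply Bernstein's inequality to both, and take a union bound over all sizes and all $\exp(Cs\log^2n)$ pairs. With probability at least $1-1/n$,
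$$|(P-\hat P)g|\lesssim\sqrt{\|g\|_\infty\hat P|g|\,s/n}+\|g\|_\infty s/n.\tag{3}$$
The last term absorbs the named users, and it makes (3) trivial for $s>n/4$. The same argument gives $|(P-\hat P)\ell_D|\lesssim\sqrt{s_0/n}$ for descriptions of size $s_0$.

*Chaining.* Let $\hat D$ be the estimator. For $s<S$ let $\hat D_s$ be its compression, and put $\hat D_S=\hat D$. Minimality gives $\hat R(\hat D)\le\hat R(\hat D_s)$, so
$$\hat P|\ell_{\hat D_s}-\ell_{\hat D}|\le2\hat P(\ell_{\hat D_s}-\ell_{\hat D})_+\lesssim a_s.$$
Thus each link $g=\ell_{\hat D_s}-\ell_{\hat D_{s/2}}$ has $\hat P|g|\lesssim a_s$ and $\|g\|_\infty\lesssim b_s$.

Compressing a population minimizer $D^*$ at size $S$ gives $\hat R(\hat D)-\hat R(D^*)\lesssim a_S$. Summing (3) over the links and taking expectations yields
$$\mathbb ER(\hat D)-R(D^*)\lesssim a_S+\sqrt{s_0/n}+\sum_{s\le S}\Big(\sqrt{a_sb_ss/n}+b_ss/n\Big).\tag{4}$$
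The sum has $O(\log n)$ terms.

*Finitely many states.* With $t=s/K$,
$$\sqrt{a_sb_ss/n}=t^{-1/d}\min\{m,t\}^{1/4}\sqrt{K/n}.$$
For $s\le S$ we have $\min\{m,t\}\le m_*$, so this is at most $\mathsf r$. The ratio of $b_ss/n$ to this quantity is $(s\sqrt{\min\{m,t\}}/n)^{1/2}\le1$. Finally, $S/K\ge n/(2K\sqrt{m_*})\ge m_*/2$, which gives $a_S\le C\mathsf r$.

*Lipschitz decoders.* Since $k\ge2$, both $a_sb_ss$ and $b_ss$ are nondecreasing. The choice of $S$ gives $b_SS/n\le a_S$. Hence (4) is $\lesssim a_S\le Cm_\circ^{1/k^2}n^{-1/k}$. ∎

**Proof of Proposition 4.2.** Compress the exact minimizer at every size and chain as above. The difference between its loss and that of its largest compression is uniformly $\lesssim b_n$. For $s>S$, the summand in (4) is at most $a_s+2b_ss/n\le a_S+2b_n$, because $a_s$ decreases and $b_ss$ does not. If $m\le(n/K)^{4/(d+4)}$, then $m_*=m$ and $b_n=(K/n)^{1/2+1/d}\sqrt m\le\mathsf r$. ∎

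### A.2 Collaborative filtering lower bounds

Convex losses that read hidden bits appear in [17], and the link between failures of uniform convergence and locally decodable codes is due to [18]. Our base code is the parity code on affine lines (see [19]). Computing parities by chains of crossings is familiar from streaming lower bounds [20].

Fix an integer $r\ge2$ and a power of two $Q\ge(2r)^r$, and let $B=\mathbb F_Q^r$. Constants may depend on $d,r,Q$. Let $L\ge L_0$ for a large constant $L_0$, and put $N=|B|^L$. In Steps 1–5, measures are not normalized, and one click has mass one.

#### Step 1. The catalogue

Let $\Theta=2\lceil|B|^{1/d}\rceil+1\le5|B|^{1/d}$. Divide the unit cube into $\Theta^d$ equal closed cubes. Select $|B|$ of them that are disjoint and miss the boundary, and call these its *children*. Repeat inside each child, for $L$ generations. The resulting *cells* of height $l$ are indexed by words in $B^{L-l}$. The unit cube is the *root*, and the $N$ cells of height $0$ are the *leaves*.

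Each cell has four *terminals* $s_0,t_0,s_1,t_1$. In this cyclic order they form a square in the interior of its top face, at the same rational relative position in every cell.

Give each cell a lattice whose mesh is its side divided by a large constant $A$. The *graph of the cell* has as vertices its own terminals, its children's terminals, and the interior lattice points outside its children. Edges join vertices one mesh apart. Let $V$ be the set of all vertices of all cells, called *sites*, and let $h=\Theta^{-L}/A$ be the mesh of a leaf.

At the centre of each leaf, fix a three-dimensional lattice cube of side $h$, its *register*. It has four even and four odd corners. Name its four edges in the first coordinate direction by the pairs $(\sigma,\sigma')\in\{0,1\}^2$. The *entry* of such an edge is its even end if $\sigma\ne\sigma'$, and its odd end otherwise. The other end is its *exit*. The next lattice point beyond the exit is its *outlet*.

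A *net* is a connected subgraph of the graph of a cell. We choose $A$ so that the corners of children and all terminals are lattice points, and so that the following hold.

- In a non-leaf cell, any disjoint groups of terminals are contained in disjoint nets that meet no other terminals.
- A leaf has four disjoint nets that avoid the exits. The net of $s_\sigma$ contains the entries of $(\sigma,0)$ and $(\sigma,1)$. The net of $t_\sigma$ contains the outlets of $(0,\sigma)$ and $(1,\sigma)$.

This is where we use $d\ge3$. Give each terminal a short perpendicular stub, and build the nets one at a time from axis-parallel segments with rational ends. Deleting finitely many segments cannot disconnect a connected open subset of $\mathbb R^d$. There are finitely many groupings, so one denominator serves for all.

In a leaf, do this outside a fixed central box, ending at one boundary point in each orthant of the first three coordinates. The eight entries and outlets lie in different orthants, and monotone lattice paths join them to those points.

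We need two metric facts.

> **(G1)** Sites are $h$-separated. The midpoint of an edge is closer to its ends than to any other site by at least $h/2$.

Indeed, consider a cell of mesh $\lambda\ge h$. Sites outside it are at least $\lambda$ away from it. Sites in a child, other than its terminals, lie at depth at least $h$ inside that child. This gives the separation. A midpoint is at least $\lambda/2$ from every child, and at least $\sqrt5\lambda/2$ from all lattice points other than the two ends. This gives the second claim.

> **(G2)** For $\sigma\in\{0,1\}$ there is a point $z_\sigma$, of bounded norm, whose nearest site is the root terminal $s_0$. The root terminal $t_\sigma$ is farther by exactly $h/2$, and every other site by at least $h/2$.

To see this, take a point at a large constant height above the midpoint of $s_0t_\sigma$. All non-terminal sites lie at least $1/A$ below the top face. So this point is closer to $s_0$ and $t_\sigma$ than to any other site, by a constant margin. Move it slightly towards $s_0$, using that $h$ is small.

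Let each cell of height $l$ place mass $(2d+1)|B|^l$ on every vertex of its graph, and call the sum $\mu_0$. For $x\in[0,1]^N$, obtain $\nu_x$ from $\mu_0$ by adding mass $x_u$ at each even corner and $1-x_u$ at each odd corner of the register of leaf $u$. Put $\mathcal N=\{\nu_x:x\in[0,1]^N\}$. All these measures have the same integer mass $m_1\le CLN$.

#### Step 2. Users that compute parities

A *circuit* on a leaf is a single directed edge from a source $s$ to a sink $t$, named by that leaf. A circuit on any other cell is a parallel composition of series compositions of circuits on its children, using each child at most once. Let $|G|$ be the largest number of edge-disjoint directed $s$–$t$ paths in $G$.

The *double cover* of $G$ has vertices $(v,\sigma)$. Each edge $u=(v,v')$ gives arcs $(v,\sigma)\to(v',\sigma')$, of capacity $x_u$ if $\sigma\ne\sigma'$ and $1-x_u$ otherwise. Write $\mathrm{cap}_x(U)$ for the total capacity leaving a vertex set $U$.

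**Lemma A.1.** *For each circuit $G$ on the root and each $\sigma\in\{0,1\}$, there are a user $X$ with $m_1$ clicks and a number $w$ such that $e_{G,\sigma}(x)=\frac2h(W(X,\nu_x)-w)$ satisfies:*

1. $0\le e_{G,\sigma}(x)\le|G|$;
2. *$e_{G,\sigma}(x)=0$ if $x$ is binary and its sum along every directed $s$–$t$ path is $\sigma$ modulo 2;*
3. *$e_{G,\sigma}(x)\ge|G|-\mathrm{cap}_x(U)$ whenever $(s,0)\in U$ and $(t,\sigma)\notin U$.*

*Proof.* In each non-leaf cell used by $G$, join by nets the terminals that the composition identifies, separately for the indices $0$ and $1$. In each used leaf, take its four nets. Each vertex of the double cover then corresponds to a connected union of nets, and these unions are disjoint.

Form a network with the following arcs:

- both orientations of each net edge, with capacity $|B|^l$ at height $l$;
- in each used leaf, an arc of capacity $1$ from each exit to its outlet;
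- in every leaf $u$ and on each named edge, an arc of capacity $x_u$ from the even end to the odd end, and an arc of capacity $1-x_u$ back.

Writing $c_{pq}$ for the capacities, set
$$X=\nu_x+\sum_{p\to q}c_{pq}\big(\delta_{(p+q)/2}-\delta_p\big)+|G|\big(\delta_{z_\sigma}-\delta_{t_\sigma}\big),\qquad w=\int\mathrm{dist}(\cdot,V)\,dX.$$
The dependence on $x$ cancels. By the choice of $\mu_0$, the measure $X$ is nonnegative and integer-valued. Clearly $W(X,\nu_x)\ge w$. Returning midpoint mass to the tails of its arcs, and sending $z_\sigma$ to $t_\sigma$, costs $w+|G|h/2$. This proves (1).

For (2), lift $|G|$ edge-disjoint paths to the double cover, starting at $(s,0)$ and following arcs of capacity one. They end at $(t,\sigma)$. Realize them in the network, using simple paths within each union of nets.

Such a union meets a cell in at most one of that cell's terminals. So a path uses the nets of a cell only if it uses a leaf of that cell, and at most $|B|^l$ paths do so. We obtain a feasible flow of value $|G|$.

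Send $z_\sigma$ to $s_0$. From each arc's midpoint mass, send the amount of flow to the head and the rest to the tail. The result is $\nu_x$, and the cost is $w$.

For (3), let $U'$ consist of the nets corresponding to $U$, together with every exit whose entry and outlet both lie in those nets. The only arcs leaving $U'$ go from entries to exits, and their total capacity is $\mathrm{cap}_x(U)$. The mass of $X$ all of whose nearest sites lie in $U'$ is therefore
$$\nu_x(U')+|G|-\mathrm{cap}_x(U).$$
At least $|G|-\mathrm{cap}_x(U)$ of this mass must be sent outside $U'$. By (G1) and (G2), each such unit pays at least $h/2$ extra. ∎

#### Step 3. Users that keep the outputs in $\mathcal N$

**Lemma A.2.** *There are an absolute constant $c_0>0$ and a distribution on seven users $Y$ with $m_1$ clicks, called anchors, with the following properties. Each has $W(Y,\nu_x)=2hN$ for all $x$. Every compactly supported measure $\nu$ of mass $m_1$ on $\mathbb R^d$ satisfies*
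$$\mathbb E_YW(Y,\nu)\ge2hN+c_0W(\nu,\mathcal N).$$
*This remains true if further sites, at distance at least $1$ from all others, are added with fixed masses to $\mu_0$.*

*Proof.* For $j=1,2$, obtain $Y_j^\pm$ from $\mu_0$ by adding a click at each corner of the upper or lower face in direction $j$ of every register. For $j=1,2,3$, obtain $Y_j$ by adding instead a click at the midpoint of each register edge in direction $j$.

Transport along these edges takes each anchor to $\nu_x$ at cost $2hN$. This is optimal by (G1). Put $\Delta=\int\mathrm{dist}(\cdot,V)\,d\nu$.

*The face anchors.* Let $\phi_j$ equal $\pm h/2$ on the upper and lower faces in direction $j$, and $0$ on the other sites. Test $Y_j^\mp$ against the 1-Lipschitz extension $\min_{v\in V}\{\pm\phi_j(v)+|z-v|\}$. This gives
$$W(Y_j^+,\nu)+W(Y_j^-,\nu)\ge4hN+\int g_j\,d\nu,$$
where
$$g_j(z)=\min_{v,v'\in V}\{|z-v|+|z-v'|-|\phi_j(v)-\phi_j(v')|\}\ge0.$$

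We claim that $g_1+g_2\ge\frac12\mathrm{dist}(\cdot,V)$. If a minimizing pair for $g_j$ is not a register edge in direction $j$, then $|\phi_j(v)-\phi_j(v')|\le|v-v'|/\sqrt2$. In that case $g_j\ge(2-\sqrt2)\,\mathrm{dist}(z,V)$.

Otherwise, let $\zeta$ be the displacement of $z$ from its nearest register corner. If $|\zeta|\ge h$, then $g_1\ge2|\zeta|-h\ge|\zeta|$. If $|\zeta|<h$, both minimizing edges can be taken through that corner. Then $g_j\ge|\zeta|-|\zeta_j|$, so $g_1+g_2\ge(2-\sqrt2)|\zeta|$.

This proves the claim. The four face anchors thus have total cost at least $8hN+\Delta/2$.

*The midpoint anchors.* Let $\bar\nu$ be the nearest-site projection of $\nu$. In an optimal transport from $Y_j$ to $\bar\nu$, redirect to a nearest site all mass that is not already sent to one. Call the new target $\nu_j$. By (G1), mass that paid an extra cost $e$ is redirected by at most $3e$. Hence
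$$W(Y_j,\nu)\ge2hN+\tfrac13W(\bar\nu,\nu_j)-\Delta.$$

Put $\Sigma=\sum_jW(\bar\nu,\nu_j)$. Separation of the sites gives $\|\nu_1-\nu_j\|_1\le2\Sigma/h$. The measure $\nu_j-\mu_0$ is nonnegative and lives on register corners. It gives total mass one to the ends of each register edge in direction $j$. Therefore $\nu_1-\mu_0$ satisfies these equations in all three directions with total error at most $4\Sigma/h$.

Let $x_u$ be its mass at one even corner of register $u$. Following edges from that corner gives $\|\nu_1-\nu_x\|_1\le32\Sigma/h$. The two measures have equal mass on each register, so $W(\nu_1,\nu_x)\le32\Sigma$. It follows that $W(\nu,\mathcal N)\le\Delta+33\Sigma$.

Weight each face anchor by $1$ and each midpoint anchor by $1/12$. The weighted excess cost is at least $\Delta/4+\Sigma/36$. Normalizing the weights proves the lemma. Additional distant sites change none of these steps. ∎

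#### Step 4. Users that test and decode a code

Let $\mathcal C\subset\mathbb F_2^B$ consist of the words that sum to zero on every affine line. Over $\mathbb F_Q$, the same equations hold for all polynomials of degree at most $(Q-2)/r$ in each variable. Rank is unchanged by field extension, so
$$\dim\mathcal C\ge((Q-1)/r)^r\ge|B|/Q.$$

The tensor power of $\mathcal C$ consists of the binary arrays on $B^L$ whose fibres in each of the $L$ coordinates belong to $\mathcal C$. It has an information set $\mathcal I\subset B^L$ with $|\mathcal I|\ge N/Q^L$. Each $y\in\{0,1\}^{\mathcal I}$ thus extends to a codeword $x^y$.

For a cell $u$ of height $l$ and $i\in B^l$, define a circuit $G(u,i)$ recursively, starting from the single edge at a leaf. For $i=(p,i')$, put the following in parallel:

- the circuit $G(up,i')$;
- for each line $\Lambda$ through $p$, the series composition of the $G(uq,i')$ with $q\in\Lambda\setminus\{p\}$.

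There are $M=1+(|B|-1)/(Q-1)\ge|B|/Q$ branches, and each child is used once. By induction, $|G(u,i)|=M^l$, and exactly $M^l$ edges leave $s$ and enter $t$. On a codeword $x$, every $s$–$t$ path has parity $x_{ui}$.

Lemma A.1 now supplies two kinds of users.

- The *probe* $(i,\sigma)$ uses $G(\emptyset,i)$ with parity $\sigma$. Write $e_{i,\sigma}$ for its excess.
- A *checker* of height $l\ge1$ is specified by a direction in $B$ and an index $i'\in B^{l-1}$. For each cell $u$ of height $l$ and each line $\Lambda$ in that direction, form the *chain* of the $G(uq,i')$, $q\in\Lambda$, in series. The checker puts all these chains in parallel and has parity $0$.

Let $\Psi_l(x)$ be the average excess of the checkers of height $l$, and put $\Psi=L^{-1}\sum_l\Psi_l$. Then $\Psi$ vanishes on codewords.

Let $\bar x$ be a nearest binary vector to $x$, and put $\omega=\|x-\bar x\|_1$.

**Lemma A.3.** *For every $x\in[0,1]^N$,*
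$$\frac1N\sum_{i\in B^L}\big(M^L-e_{i,1-\bar x_i}(x)\big)\le3^L\big(\omega+L\Psi(x)\big).$$

*Proof.* For a binary labelling $g$ of the vertices of a circuit, the set $\{(v,g(v))\}$ has capacity
$$\sum_{u'=(v,v')}|x_{u'}-(g(v)\oplus g(v'))|.$$
Let $f(u,i)$ be the least such capacity over labellings of $G(u,i)$ with $g(s)=0$ and $g(t)=\bar x_{ui}$. Put
$$F_l=\mathbb E_{i\in B^l}\sum_{u\in B^{L-l}}f(u,i).$$
Then $F_0=\omega$. By Lemma A.1(3), the left side of the claim is at most $F_L$.

Call a chain *odd* if $\sum_{q\in\Lambda}\bar x_{uqi'}$ is odd. Let $O_l$ be $M^{l-1}$ times the average number of odd chains in a checker of height $l$.

On each odd chain, concatenate optimal labellings, complementing them where necessary. The result starts at $0$ and ends at $1$. Let $U$ consist of these labelled vertices together with $(s,0)$ and $(t,1)$. An odd chain contributes $\sum_qf(uq,i')$ to the capacity of $U$, and an even chain contributes at most $M^{l-1}$. Lemma A.1(3), averaged over the checkers, gives
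$$O_l\le F_{l-1}+\Psi_l.$$

Next, label $G(u,(p,i'))$ by concatenating optimal labellings along each branch. The branch of a line ends at the wrong value exactly when the corresponding chain is odd. Overwriting that value costs at most $M^{l-1}$. Each line contains a fraction $Q/|B|$ of the points $p$, and there are $M-1\le2|B|/Q$ directions. Averaging gives
$$F_l\le F_{l-1}+2O_l\le3F_{l-1}+2\Psi_l.$$
Iterating this inequality proves the lemma. ∎

#### Step 5. Two latent states

A *splitter* is a random user. Draw independent $\xi_u\in\{1,-1,0\}$ with probabilities $\frac14,\frac14,\frac12$. According to this value, add to $\mu_0$ clicks at the even corners, the odd corners, or the corners of a fixed face of register $u$.

Transport along register edges is optimal by separation of the sites. The distance to $\nu_x$ is therefore $2hN+4h\sum_u\xi_u(\frac12-x_u)$.

Put $\varphi(j)=\mathbb E|\xi_1+\dots+\xi_j|$. The expected distance to the nearer of $\nu_x$ and $\nu_{x'}$ is a constant plus $\frac h2\Phi(x,x')$, where
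$$\Phi(x,x')=4\big(\varphi(N)-\mathbb E|\langle\xi,x-x'\rangle|\big).$$

For $j<N$ we have $\varphi(j+1)-\varphi(j)=\frac12\binom{2j}j4^{-j}\ge1/(4\sqrt N)$. Replace the numbers $|x_u-x'_u|$ by independent Bernoulli variables with those means. Symmetry and Jensen's inequality give
$$\Phi(x,x')\ge N^{-1/2}\sum_u(1-|x_u-x'_u|)\ge\omega/\sqrt N.\tag{5}$$
Also, $\Phi(x,1-x)=0$ for binary $x$.

Let $\pi=|\mathcal I|/(L3^LN^{3/2})$ and $0<\beta\le1/2$. For $y\in\{0,1\}^{\mathcal I}$, define
$$\Gamma_y(x,x')=\Phi(x,x')+\Psi(x)+\frac\pi{|\mathcal I|}\sum_{i\in\mathcal I}\Big(\frac{1+\beta}2e_{i,y_i}(x)+\frac{1-\beta}2e_{i,1-y_i}(x)\Big).$$
Let $\mathrm{err}(\bar x,y)$ be the fraction of $i\in\mathcal I$ with $\bar x_i\ne y_i$.

**Lemma A.4.** *For all $x,x'$ and $y$,*
$$\Gamma_y(x,x')-\Gamma_y(x^y,1-x^y)\ge\pi\beta M^L\,\mathrm{err}(\bar x,y).$$

*Proof.* Lemma A.1(1) and (2) give $\Gamma_y(x^y,1-x^y)\le\pi M^L(1-\beta)/2$.

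In $\Gamma_y(x,x')$, keep only the probe $(i,1-\bar x_i)$ for each $i$. Its coefficient is $(1-\beta)/2+\beta\mathbf 1\{\bar x_i\ne y_i\}\le1$. The summands in Lemma A.3 are nonnegative, so the probe term is at least
$$\pi M^L\Big(\frac{1-\beta}2+\beta\,\mathrm{err}(\bar x,y)\Big)-\frac{\pi N3^L}{|\mathcal I|}(\omega+L\Psi).$$
The subtracted quantity equals $(\omega/L+\Psi)/\sqrt N$. By (5), this is at most $\Phi+\Psi$. ∎

#### Step 6. Proof of Theorem 3.3(2)

*Labels.* Choose $r+2$ small cubes in $[0,1]^d$ whose mutual distances exceed their diameters. Consider measures that are averages of $r+2$ probability measures, one in each cube. The distance between two of them is the average of the distances between their parts, because optimal potentials on the cubes combine into one 1-Lipschitz function.

Let $\tau=cK^{-1/r}$ and $J=\lceil K/2\rceil$. We use the parts as follows.

- The first $r$ parts are point masses, each at one of $\lceil K^{1/r}\rceil$ positions spaced $10(r+2)\tau$ apart. They name one of $J$ *blocks*.
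- The next part is a point mass at the left end, the middle or the right end of a segment of length $(r+2)\tau$.
- The last part is a measure from Steps 1–5, normalized and scaled in space by a small constant multiple of $\tau$.

Measures with the same label are then within $\tau/1000$ of each other. The left and right sides of a block are at least $\tau$ apart, and different blocks are at least $10\tau$ apart. Each user has $(r+2)m_1$ clicks.

*The distribution.* Put $\eta=\min\{c_0/4,1/100\}$. All blocks have probability $1/J$. If $K$ is odd, one block consists of a single user and is allotted one output, equal to that user. Every other block is allotted two outputs and has its own parameter $y\in\{0,1\}^{\mathcal I}$.

Within such a block, left anchors and right anchors each have probability $(1-\eta)/2$. The remaining probability is divided in proportions $1:1:\pi$ among:

- splitters with the middle label;
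- checkers with the left label, distributed as in the definition of $\Psi$;
- probes $(i,\sigma)$ with the left label, where $i$ is uniform in $\mathcal I$ and $\sigma=y_i$ with probability $(1+\beta)/2$.

A *standard pair* of outputs consists of $\nu_x$ with the left label and $\nu_{x'}$ with the right label. Its risk within the block is at most $\tau/100$. Up to a term independent of $x$ and $x'$, this risk equals $\kappa\Gamma_y(x,x')$, where $\kappa\asymp\tau h/m_1$.

We compare an arbitrary decoder with the one that uses $(x^y,1-x^y)$ in each such block. Put $\varepsilon=\kappa\pi\beta M^L\le\tau/100$.

*Reduction to standard pairs.* Call an output *local* to a block if it is within $4\tau$ of one of the block's users. An output is local to at most one block.

Call a block *poor* if, on one of its sides, no output is within $\tau/4$ of an anchor. For the single-user block, use that user in place of the anchors. A block that is not poor has at least its allotted number of local outputs. Call it *rich* if it has more. There are $K$ outputs, so there are at most twice as many rich blocks as poor ones.

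A poor block has risk at least $\tau/10$, and hence excess at least $9\tau/100$. A rich block has excess at least $-\tau/100$. The average excess over poor and rich blocks is therefore at least $\tau/100\ge\varepsilon$. If the single-user block is neither, its excess is nonnegative.

In each remaining block, all users choose between the two local outputs, and each anchor chooses the output on its own side. Replace these outputs by nearest standard ones, at distances $\Delta_1$ and $\Delta_2$.

Apply Lemma A.2 with the label points as additional sites. The anchors' contribution to the risk falls by at least $(1-\eta)c_0(\Delta_1+\Delta_2)/2$. The contribution of the other users rises by at most $\eta\max\{\Delta_1,\Delta_2\}$. So the replacement does not increase the block's risk. By Lemma A.4, its excess is at least $\varepsilon\,\mathrm{err}(\bar x,y)$.

Every decoder thus determines a guess of all hidden bits, with arbitrary guesses in poor and rich blocks. Its excess risk is at least $\varepsilon/2$ times the fraction of wrong guesses.

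*Testing.* Changing one hidden bit exchanges two probabilities $p(1\pm\beta)/2$, where $p\le\pi/(J|\mathcal I|)$. The squared Hellinger distance between the two sample laws is at most $Cnp\beta^2$. Choose
$$\beta=c\min\Big\{1,\sqrt{J|\mathcal I|/(n\pi)}\Big\},$$
so that their total variation distance is at most $1/2$. By Assouad's lemma [21, Theorem 2.12], under uniform hidden bits every estimator has an expected error fraction of at least $1/4$. Hence $\mathcal E_{n,m}(\mathcal D_K)\ge\varepsilon/8$, provided that $(r+2)m_1\le m$.

*Parameters.* Put $\lambda=Q^L=N^{1/r}$. Since $Q\ge16$,
$$h\ge cN^{-1/d}/\lambda,\qquad m_1\le CN\lambda,\qquad M^L\ge N/\lambda,\qquad|\mathcal I|\ge N/\lambda,\qquad\pi\ge N^{-1/2}/\lambda^2.$$
Therefore
$$\varepsilon\ge cK^{-1/r}N^{-1/d-5/r}\min\big\{N^{-1/2},\,N^{1/4}\sqrt{K/n}\big\}.$$

For large $L_0$ we have $(r+2)m_1\le N^{1+2/r}$. Let $m_0$ be the value of $N^{1+2/r}$ at $L=L_0$.

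If $d\le4$, take $L=L_0$. If $d\ge5$, take the largest $L\ge L_0$ with $N^{1+2/r}\le m_*$, or $L_0$ if there is none. In the case $d\ge5$ we have $cm_*^{1-2/r}\le N\le Cm_*$.

In both cases the users have at most $m$ clicks, and $N\le C(n/K)^{2/3}$. The minimum above is thus at least a constant times its second term. We obtain $\varepsilon\ge c(Km_*)^{-6/r}\mathsf r$. Taking $r\ge6/\delta$ completes the proof. ∎

#### The remaining lower bounds

**Proof of Proposition 3.2.** Normalize the probes $(i,1)$, $i\in\mathcal I$, and scale them by a constant into the cube. Let $P$ be uniform on them. Lemmas A.1 and A.3 give $e_{i,1}(x^y)=M^L\mathbf 1\{y_i=0\}$.

Let $\hat p_i$ be the sample frequency of probe $i$. Compare two constant decoders: the one with $y\equiv1$, and the one with $y_i=0$ exactly when $\hat p_i<1/|\mathcal I|$. Their values of $R-\hat R$ differ by at least
$$c\,\frac{hM^L}{m_1}\sum_i\big(1/|\mathcal I|-\hat p_i\big)_+.$$
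For $2\le|\mathcal I|\le n$, the sum has expectation at least $c\sqrt{|\mathcal I|/n}$. Take the largest $L$ with $N^{1+2/r}\le\min\{m,n\}$, and use the parameter bounds of Step 6 with $r$ large. ∎

**Proof of Theorem 3.4(2).** Use $k+1$ separated cubes as in Step 6. In each of the first $k$, move a point mass along a segment. In the last, move $q$ equally weighted points along short, well-separated segments. After rescaling the parameters, we obtain users $U(g,v)$ with $(k+1)q$ clicks and
$$W(U(g,v),U(g',v'))=\|g-g'\|_1+\|v-v'\|_1.$$
Here $v\in\mathbb R^q$ is small and $g\in[0,\epsilon_0]^k$, where $\epsilon_0\le1/(3k)$ does not depend on $q$. Take $q\ge4(4/\epsilon_0)^k$.

Choose a regular grid of $[0,\epsilon_0]^k$ with spacing $\epsilon\asymp n^{-1/k}$, small enough that it has at least $2n$ points and that $\|v\|_1\le\epsilon$ is allowed. Give each grid point $g$ an independent uniform coordinate vector $y_g\in\mathbb R^q$. Let $P$ be uniform on the users $U(g,\epsilon y_g)$. Multilinear interpolation gives a $3k\epsilon_0$-Lipschitz decoder on $[0,1]^k$ with zero risk.

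The possible users are $\epsilon$-separated. So any 1-Lipschitz decoder comes within $\epsilon/3$ of at most $(4/\epsilon)^k$ of them. At least half the grid points are unseen, and their $y_g$ remain uniform given the sample.

The expected number of unseen users served within $\epsilon/3$ is therefore at most $(4/\epsilon)^k/q$, which is at most a quarter of the grid. Hence the expected risk is at least $\epsilon/12$. ∎
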